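# A Simple Proof Regarding the Estimation of Densities by Smooth Interpolation of the Cumulative

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magdon-Ismail and Atiya estimate a density by differentiating the smoothest distribution function that approximately fits the data. Their main theorem bounds the $L_\infty$ error by an explicit quantity of order $(\log\log N/N)^{(K-1)/2K}$, where $N$ is the sample size and the true distribution function has $K$ bounded derivatives. Their proof relies on the law of the iterated logarithm for the Kolmogorov–Smirnov statistic and on a chain of inequalities between successive derivatives.

We prove the same theorem, with the same constants, from first principles in about a page. The probabilistic part is one reflection of a walk, and the analytic part uses only the mean value theorem. No limit theorem, martingale or maximal inequality is invoked. The proof also gives a bound for every finite $N$, and shows that the iterated logarithm comes only from the choice of fitting tolerance.

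**Keywords:** density estimation, distribution function, convergence rate, reflection principle, finite differences.

## 1 Introduction

Many tasks in classification, forecasting and simulation call for a density that is known only through a sample. The distribution function is easy to estimate from such a sample, but its derivative is not, because two functions can be uniformly close while their slopes are far apart. A standard remedy is to select the smoothest of all the functions that fit the data to a given tolerance. This is known as the discrepancy principle (see [13] for its history in density estimation).

Magdon-Ismail and Atiya [10], [11] proposed such an estimator for use with neural networks, and called it SIC (smooth interpolation of the cumulative). Their main result is theorem 3.6 of [11], proved there as theorem B.11, which gives its rate of convergence to the true density. Our purpose is to give a simpler proof of that theorem.

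### 1.1 Existing Proof Techniques

The work in the theorem is of two kinds. One must show that the data lie close to the true distribution function, and one must convert closeness of smooth functions into closeness of their derivatives.

For the first task, [11] quotes the law of the iterated logarithm of Smirnov [15] and Chung [3], and applies it twice. This law is much harder than the rest of the argument. One could substitute the Dvoretzky–Kiefer–Wolfowitz inequality [5], [12], but the difficulty would again be inside a citation. Reeve's short proof of its sharp form [14] uses a reverse martingale, Doob's inequality and a saddle point lemma. Weaker forms are cheaper, but the usual proofs still pass through a maximal inequality, after splitting the line at the median [4] or after symmetrizing with random signs (as in [2]).

For the second task, [11] proves Landau's inequality by a Taylor expansion and an optimization. It then reaches order $K$ by an induction that combines two inequalities and solves for the norm of the first derivative. This requires the intermediate derivatives to be bounded. One could instead quote Kolmogorov's sharp inequality [9], which rests on a comparison with Euler splines. Another route uses a Vandermonde system and a Peano kernel [1, proposition 6], after which the constant still has to be estimated.

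### 1.2 Overview of the New Proof

We keep the outline of [11]. The true distribution function is itself a candidate, so the selected candidate is almost as smooth, and monotonicity keeps the two close between the data points. We replace both of the substantial steps.

First, the tolerance in the theorem exceeds $N^{-1/2}$ by a factor that tends to infinity. It is therefore enough to bound the *mean* of the Kolmogorov–Smirnov statistic, which we do by counting. Second, we write the first derivative as a finite difference of order $K-1$ minus the slope of a bounded function. The difference is small for every short step, and the slope is small for some short step. This gives the constant $2^{K-1}$ of [11] directly.

The devices are classical. The use of a second sample is familiar from Vapnik and Chervonenkis [16]. Coding two samples as a walk and reflecting it is due to Gnedenko and Korolyuk [7], and the mean range of such a walk goes back to Hurst [8]. Our finite difference argument is a mean value form of the higher order Steklov averages of approximation theory, which [6, section 9] traces to Brudnyi and to Freud and Popov. We claim neither lemma as a new inequality. Our contribution is the short, complete proof of the theorem that these devices give together.

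Section 2 defines the estimator, section 3 states the theorem, and section 4 is a brief discussion. The whole proof is in the appendix.

## 2 The Density Estimation Technique

Write $\|f\|=\sup_{x\in\mathbf R}|f(x)|$, and set $\|f^{(K)}\|=\infty$ if $f$ is not $K$ times differentiable. Let $\mathcal G$ be the set of continuously differentiable distribution functions on $\mathbf R$.

The data are $N$ independent draws from some $G\in\mathcal G$. Since $G$ is continuous, ties have probability zero and we disregard them. The sorted data are $x_1<\dots<x_N$, and the sample distribution function is

$$G_N(x)=\frac1N\,\#\{i: x_i\le x\}. \tag{1}$$

**Definition 2.1** *Fix an integer $K\ge2$ and a number $\epsilon>0$. The candidates at tolerance $\tau>0$ form the set*

$$\mathcal H_\tau=\left\{H\in\mathcal G:\ \left|H(x_i)-\frac{i}{N+1}\right|\le\tau\ \text{ for } i=1,\dots,N\right\}. \tag{2}$$

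*An SIC estimate at tolerance $\tau$ is any $H\in\mathcal H_\tau$ such that*

$$\|H^{(K)}\|\le\inf_{Q\in\mathcal H_\tau}\|Q^{(K)}\|+\epsilon. \tag{3}$$

The density estimate is $H'$. The tolerance used in [11] is

$$\tau=\nu(N)\sqrt{\frac{\log\log N}{2N}}\qquad(N\ge3). \tag{4}$$

With this choice, $\mathcal H_\tau$ is the class called $\mathcal H^\nu_{D_N}$ there, and the infimum in (3) is $B_K^\nu(D)$.

## 3 Convergence to the True Density Function

The following is theorem 3.6 of [11]. Chance enters its proof through the single event $\|G_N-G\|\le\tau$. On that event the error bound is deterministic, and holds for all SIC estimates at once.

**Theorem 3.1 (Convergence of the density estimate in probability)** *Let $K\ge2$, and suppose that $G\in\mathcal G$ has $A_K=\|G^{(K)}\|<\infty$. Take $\epsilon>0$ and $\nu(N)>2$, and for each $N$ let $H$ be any SIC estimate at the tolerance (4). Put*

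$$\mathcal F(N)=2^{K-1}(2A_K+\epsilon)^{\frac1K}\left[(1+\nu(N))\left(\frac{2\log\log N}{N}\right)^{\frac12}+\frac{2}{N+1}\right]^{1-\frac1K}. \tag{5}$$

*Then*

$$\lim_{N\to\infty}P\Big[\,\|H'-G'\|\le\mathcal F(N)\Big]=1. \tag{6}$$

PROOF: See theorem A.3 and corollary A.4 in the appendix. ■

**Note 1:** As in [11], the support of $G$ is unrestricted and $\nu(N)$ may vary arbitrarily with $N$. The statement in [11] also assumes that the lower derivatives of $G$ are bounded. We do not use this, either for $G$ or for $H$.

**Note 2:** Theorem A.3 holds for every $N$ and every tolerance. Taking $\tau=2/(\alpha\sqrt N)$ gives an error of order $N^{-(K-1)/2K}$ with probability at least $1-\alpha$, with no iterated logarithm.

**Note 3:** Our bound on the failure probability decays slowly, which is all that (6) requires. Deeper results can be inserted into theorem A.3 to obtain more. Massart's inequality [12], $P[\|G_N-G\|>\tau]\le2e^{-2N\tau^2}$, gives a failure probability of at most $2(\log N)^{-\nu(N)^2}$. The law of the iterated logarithm [3], [15] says that $\limsup_N\|G_N-G\|\sqrt{2N/\log\log N}=1$ almost surely, so the bound (5) almost surely holds for all large $N$. Neither result is used below.

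## 4 Discussion

The convergence rate of SIC rests on two elementary facts. A walk of $2N$ unit steps that returns to its start visits at most $2\sqrt N$ levels on average, and a bounded function cannot be steep throughout a long interval. The first fact takes the place of the law of the iterated logarithm and of the proof by contradiction in lemma B.10 of [11]. The second takes the place of lemmas B.6 and B.8.

Magdon-Ismail and Atiya go on to apply their theorem to neural network implementations and to random variate generation. We have not revisited those deductions. The statement that they draw on is the one proved here.

## Appendix: Mathematical Derivations

## A Proof of the Convergence Theorem

We first bound the mean error of the sample distribution function.

**Lemma A.1** *For every continuous distribution function $G$ and every $N\ge1$,*

$$E\,\|G_N-G\|\le\frac{2}{\sqrt N}. \tag{7}$$

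PROOF: Draw a second, independent sample of size $N$ from $G$, with sample distribution function $\tilde G_N$. As $x$ increases, $N(G_N(x)-\tilde G_N(x))$ performs a walk from $0$ to $0$. It steps up by one at each point of the first sample and down by one at each point of the second. All orderings of the $2N$ points are equally likely, so all $\binom{2N}{N}$ such walks are equally likely. Let $R$ be the number of integer levels that the walk visits. Then $N\|G_N-\tilde G_N\|\le R$.

Given one of these walks and a level $k$ that it visits, change the sign of every step after the first visit to $k$. The new walk ends at $2k$, so it determines $k$, and repeating the operation recovers the old walk. Thus the pairs (walk, visited level) inject into the set of all $4^N$ sequences of $2N$ signs. Hence

$$E[R]\le\frac{4^N}{\binom{2N}{N}}=2\prod_{j=2}^N\frac{2j}{2j-1}\le2\prod_{j=2}^N\sqrt{\frac{j}{j-1}}=2\sqrt N, \tag{8}$$

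where we used $(2j-1)^2\ge4j(j-1)$.

Finally, $G(x)=E[\tilde G_N(x)]$ for every $x$. Averaging over the second sample therefore gives $E\|G_N-G\|\le E\|G_N-\tilde G_N\|\le E[R]/N$. ■

Next we pass from a function to its derivative.

**Lemma A.2** *Let $K\ge2$ and $\delta,M>0$. If $S:\mathbf R\to\mathbf R$ satisfies $\|S\|\le\delta$ and $\|S^{(K)}\|\le M$, then*

$$\|S'\|\le2^{K-1}M^{\frac1K}\delta^{1-\frac1K}. \tag{9}$$

PROOF: Put $m=K-1$ and $h=(\delta/M)^{1/K}$, and write $\Delta_tf(x)=f(x)-f(x+t)$. The operator $\Delta_t$ commutes with $d/dx$, and $\|\Delta_tf\|\le|t|\,\|f'\|$ by the mean value theorem. Applying this $m$ times gives

$$\|\Delta_t^mS'\|\le h^mM=\delta/h\qquad\text{for all }|t|\le h. \tag{10}$$

Fix $x$. By the binomial theorem,

$$\Delta_t^mS'(x)=S'(x)+\phi'(t),\qquad\text{where}\quad\phi(t)=\sum_{j=1}^m\frac{(-1)^j}{j}\binom mj S(x+jt). \tag{11}$$

Since $\|\phi\|\le(2^m-1)\delta$, the mean value theorem provides a $t\in(-h,h)$ with

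$$|\phi'(t)|=\frac{|\phi(h)-\phi(-h)|}{2h}\le(2^m-1)\,\delta/h. \tag{12}$$

Using this $t$ in (10) and (11) gives $|S'(x)|\le2^m\delta/h$, which is (9). ■

The two lemmas give a bound for every sample size.

**Theorem A.3 (Finite sample error of the density estimate)** *Let $K\ge2$ and $\epsilon,\tau>0$, and suppose that $G\in\mathcal G$ has $A_K=\|G^{(K)}\|<\infty$. The event $\|G_N-G\|\le\tau$ has probability at least $1-2/(\tau\sqrt N)$. On this event, every SIC estimate $H$ at tolerance $\tau$ satisfies*

$$\|H'-G'\|\le2^{K-1}(2A_K+\epsilon)^{\frac1K}\left[2\tau+\frac1{N+1}\right]^{1-\frac1K}. \tag{13}$$

PROOF: The probability bound follows from lemma A.1 by Markov's inequality. Suppose that the event occurs.

At $x_i$, the function $G_N$ jumps from $(i-1)/N$ to $i/N$. Since $G$ is continuous, $G(x_i)$ is within $\tau$ of both values. It is therefore within $\tau$ of $i/(N+1)$, which lies between them. Thus $G\in\mathcal H_\tau$, so (3) gives $\|H^{(K)}\|\le A_K+\epsilon$, and

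$$\|(H-G)^{(K)}\|\le2A_K+\epsilon. \tag{14}$$

Set $x_0=-\infty$ and $x_{N+1}=\infty$. Both $G$ and $H$ are nondecreasing, take values in $[0,1]$, and satisfy the constraints in (2). For $0\le i\le N$, their values between $x_i$ and $x_{i+1}$ therefore lie in the same interval $\left[\frac{i}{N+1}-\tau,\ \frac{i+1}{N+1}+\tau\right]$. Hence

$$\|H-G\|\le2\tau+\frac1{N+1}. \tag{15}$$

Lemma A.2, applied to $S=H-G$ with the bounds (14) and (15), gives (13). ■

**Corollary A.4** *Under the hypotheses of theorem 3.1, and for every $N\ge3$, the inequality $\|H'-G'\|\le\mathcal F(N)$ holds on an event of probability at least $1-\sqrt{2/\log\log N}$. In particular, (6) holds.*

PROOF: For the tolerance (4) we have $2\tau=\nu(N)(2\log\log N/N)^{1/2}$, so the right side of (13) is at most $\mathcal F(N)$. Since $\nu(N)>2$, we also have $2/(\tau\sqrt N)<\sqrt{2/\log\log N}$, which tends to zero. ■

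## References

[1] M. Balazard. Autour d'un problème extrémal étudié par Edmund Landau. arXiv:2005.09318, 2020.

[2] D. Bartl and S. Mendelson. On a variance dependent Dvoretzky–Kiefer–Wolfowitz inequality. arXiv:2308.04757, 2023.

[3] K. L. Chung. An estimate concerning the Kolmogoroff limit distribution. *Transactions of the American Mathematical Society*, 67:36–50, 1949.

[4] C. Daskalakis, I. Diakonikolas, and R. Servedio. Learning transformed product distributions. arXiv:1103.0598, appendix A, 2011.

[5] A. Dvoretzky, J. Kiefer, and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Annals of Mathematical Statistics*, 27(3):642–669, 1956.

[6] S. Foucart, Yu. Kryakin, and A. Shadrin. On the exact constant in Jackson–Stechkin inequality for the uniform metric. arXiv:math/0612283, 2006.

[7] B. V. Gnedenko and V. S. Korolyuk. On the maximum discrepancy between two empirical distributions. *Doklady Akademii Nauk SSSR*, 80:525–528, 1951.

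[8] H. E. Hurst. Long-term storage capacity of reservoirs. *Transactions of the American Society of Civil Engineers*, 116:770–799, 1951.

[9] A. N. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. *Uchenye Zapiski Moskov. Gos. Univ., Matematika*, 30:3–16, 1939.

[10] M. Magdon-Ismail and A. Atiya. Neural networks for density estimation. In *Advances in Neural Information Processing Systems*, volume 11, pages 522–528, 1998.

[11] M. Magdon-Ismail and A. Atiya. Some results regarding the estimation of densities and random variate generation using neural networks. Technical report CaltechCSTR/2000.005, California Institute of Technology, 2000.

[12] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

[13] T. Mildenberger. The discrepancy principle for choosing bandwidths in kernel density estimation. arXiv:1104.2190, 2011.

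[14] H. W. J. Reeve. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651, 2024.

[15] N. V. Smirnov. Approximate laws of distribution of random variables from empirical data. *Uspekhi Matematicheskikh Nauk*, 10:179–206, 1944.

[16] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16(2):264–280, 1971.
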